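# A Converse for Extensive-Form Game Abstraction: The Equilibria That a Lossless Abstraction Hides

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of game abstraction shows that equilibria of an abstract game lift to approximate equilibria of the original game. In general-sum games one also wants to know what *other* equilibria the original game may have. We determine exactly what a zero-error information abstraction says about them. For every $n$-player abstract game with perfect recall, the Nash equilibrium outcomes of all games that it abstracts without error form a polytope. We describe this polytope by a linear program of size polynomial in the abstract game. It can be much larger than the set of correlated equilibrium outcomes, and it can put weight on strictly dominated actions. Every rational point of it already arises when the abstraction merely removes a symmetry, such as one between suits. We extend the outer bound to lossy abstractions, and show by counterexample that additive belief error does not suffice for this. Finally, if the abstraction may also merge duplicate actions, then with three or more players it can hide every Bayes correlated equilibrium.

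**Keywords:** Extensive-form game · abstraction · Nash equilibrium · correlated equilibrium · symmetry.

## 1 Introduction

Large imperfect-information games are commonly solved by way of a smaller game. One merges situations that look alike, computes an equilibrium of the resulting *abstraction*, and lifts it to the original game. Gilpin and Sandholm [4] study lossless merges, such as those of hands that differ only by a permutation of suits. Lanctot et al. [10] and Kroer and Sandholm [7, 8] bound the error of several classes of lossy abstraction. Kroer and Sandholm [9] unify these bounds and extend them to $\epsilon$-Nash equilibria of general-sum $n$-player games.

All of these results run from the abstraction to the original game. That suffices for two-player zero-sum games, where all equilibria have the same value. In general-sum games, equilibria can differ in welfare and in how far the players cooperate, so the equilibria that an abstraction misses matter too. We ask the converse question. *Given an abstract game, and knowing only that the abstraction has no error, which outcomes can be equilibria of the original game?* We call these outcomes the *hidden equilibria* of the abstract game.

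It is known that equilibria can be lost. Milch and Koller [14] observe this for safe reductions of influence diagrams. Tang et al. [16] observe it for information compression in dynamic games, and give a stronger condition under which no equilibrium payoff is lost. Neither work describes the set of outcomes that can be lost.

The closest characterizations come from the study of correlation. Adding signals to a normal-form game yields the correlated equilibria of Aumann [2]. In a one-shot Bayesian game, signals that are dealt before play and are individually uninformative yield the *belief-invariant* equilibria [11, 12, 1]. Arbitrary signals yield the *Bayes correlated equilibria* of Bergemann and Morris [3], which Makris and Renou [13] extend to multistage games. Zhang and Sandholm [17] give polynomial-size linear programs for such mediated equilibria, using the fact that only histories with at most one deviator matter. Our question is dynamic and also restricts the signals. The restriction applies even after many players have disobeyed a mediator, because lifted strategies ignore its advice. A direct formulation is therefore exponential in the number of players.

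In this paper we show that the whole restriction reduces to one family of linear inequalities on the single-deviator program. This gives an exact, polynomial-size description of the hidden equilibria for any number of players (Theorem 1). From the abstraction alone, one can thus compute the tightest possible bounds on any linear statistic of the equilibria of the original game. The same polytope results if we admit only quotients by a symmetry group. We then prove a version with error bounds for lossy abstractions (Theorem 2). Finally, we show that merging duplicate actions removes the new inequalities altogether when there are at least three players (Theorem 3).

## 2 Extensive-form games (EFGs)

An EFG $\Gamma$ has a finite tree with nodes $H$ and leaves $Z$, players $1,\dots,n$, and Chance. All games have perfect recall and positive Chance probabilities. Payoffs $u_i(z)$ lie in $[0,1]$, except in Example 1. The child of $h$ under action $a$ is $ha$. For a behavioral profile $\sigma$, the contributions of Chance and of Player $i$ to the probability of reaching $h$ are $\pi_0(h)$ and $\pi_i^\sigma(h)$. We extend $\pi_0$ to sets of nodes by summation. An *outcome* is a distribution on $Z$. In an *$\epsilon$-Nash equilibrium*, no player gains more than $\epsilon$ by deviating.

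A *sequence* of Player $i$ is a pair $\tau=(I,a)$ of one of her information sets and an action there. The set of her sequences is $\Sigma_i$. A node *follows* $\tau$ if the path to it takes $a$ at $I$. It *skips* $\tau$ if the path takes another action at $I$. We say that $\tau$ *precedes* $(J,b)$ if the nodes of $J$ follow $\tau$.

A *realization plan* is a vector $x_i\ge0$ with $x_i(\emptyset)=1$ in which $\sum_a x_i(I,a)$ equals the entry of Player $i$'s last sequence before $I$. Realization plans are equivalent to behavioral strategies. We write $x_i(h)$ for the entry of the last sequence of Player $i$ that $h$ follows.

## 3 Game abstractions

We fix the abstract game and vary the original, so we write $\Gamma$ for the abstract game and $\tilde\Gamma$ for the original.

**Definition 1 (Information abstraction).** *$\Gamma$ is an abstraction of $\tilde\Gamma$ if some Chance nodes of $\tilde\Gamma$ are declared silent and there is a root-preserving map $\phi$ from the nodes of $\tilde\Gamma$ to $H$ such that:*

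1. *the children of a silent node have the same image as that node;*
2. *every other node $v$ is of the same kind as $\phi(v)$ (leaf, Chance, or Player $i$), and its children map onto the children of $\phi(v)$, bijectively and preserving actions at player nodes;*
3. *every information set $\tilde I$ maps into a single information set $f(\tilde I)$.*

Silent nodes deal information that the abstraction omits entirely. The *lift* of an abstract strategy plays at $\tilde I$ as that strategy does at $f(\tilde I)$. We regard outcomes of $\tilde\Gamma$ as outcomes of $\Gamma$ through $\phi$. The definition keeps the order of the players' moves. Kroer and Sandholm [9] factor an imperfect-recall abstraction through an intermediate perfect-recall game; for such abstractions, take $\Gamma$ to be that game.

Let $F(h)$ be the set of non-silent nodes with image $h$. We use the three kinds of error that appear in [7, 9], measuring the last two by ratios.

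- The *payoff error* $\epsilon_R$ is the largest value of $|\tilde u_i(v)-u_i(\phi(v))|$.
- For a non-silent Chance move, divide the total probability of the children with the same image as the chosen child by the corresponding probability in $\Gamma$. Let $\kappa(v)$ be the product of these ratios on the path to $v$. The *chance error* is $\gamma=\max_v|\ln\kappa(v)|$.
- The *belief error*, possibly infinite, is
$$\beta=\max_{\tilde I,\ h\in f(\tilde I)}\left|\ln\frac{\tilde\pi_0(\tilde I\cap F(h))/\tilde\pi_0(\tilde I)}{\pi_0(h)/\pi_0(f(\tilde I))}\right|.$$

The abstraction is *exact* if $\epsilon_R=\gamma=\beta=0$. Part (a) of the next lemma is the zero-error case of the lifting theorems in [7, 9], in the form that we need. Part (b) shows that the condition $\beta=0$ cannot be weakened.

**Lemma 1.** *(a) If the abstraction is exact, then every strategy $\sigma_i$ in $\tilde\Gamma$ has a realization plan $x_i$ in $\Gamma$ with*
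$$\sum_{v\in F(h)}\tilde\pi_0(v)\pi_i^\sigma(v)=\pi_0(h)x_i(h)\qquad\text{for all }h\in H.$$
*Every $\epsilon$-Nash equilibrium of $\Gamma$ lifts to an $\epsilon$-Nash equilibrium with the same outcome.*

*(b) Suppose that $\gamma=0$, $\beta>0$, and every information set has at least two actions. Then for some payoffs with $\epsilon_R=0$, some Nash equilibrium of $\Gamma$ does not lift to a Nash equilibrium.*

A particularly innocent abstraction is the removal of a symmetry. Suppose that $\tilde\Gamma$ begins with a silent node that selects one of several copies of $\Gamma$ uniformly, and that $\phi$ forgets the copy. We call $\tilde\Gamma$ a *symmetric cover* of $\Gamma$ if some group of permutations of the copies maps information sets onto information sets, and is transitive on the copies and on each $f^{-1}(I)$. Then $\Gamma$ is the quotient of $\tilde\Gamma$ by this group.

**Example 1.** A seller is honest or cheats. Without seeing this choice, a buyer buys or declines.

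| | buy | decline |
|---|---|---|
| honest | $2,\ 2$ | $-1,\ 0$ |
| cheat | $3,\ -1$ | $0,\ 0$ |

Cheating is strictly dominant, and every correlated equilibrium pays $(0,0)$.

In the original game, the seller first sees a fair coin labeled "honest" or "cheat". The buyer learns only whether the seller's action matches the coin. Turning the coin over exchanges the two information sets of each player, so this game is a symmetric cover. Yet it has an equilibrium in which the seller follows the coin and the buyer buys exactly after a match. The payoffs are $(5/2,1/2)$.

This signal structure is that of Example 1 in Makris and Renou [13]. The point here is that no measure of abstraction error above detects it.

## 4 Measuring what an abstraction can hide

Imagine a mediator who sees the whole history of $\Gamma$ and privately advises each mover. Force play along the path to $h$. Let $p(h)$ be the probability that every move agrees with the advice. Let $p_\tau(h)$ be the probability that the owner of $\tau$ first departs from the advice when advised $\tau$, and that nobody else departs from it. We impose three groups of constraints on these nonnegative variables.

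*Flow.* At the root $p=1$, and $p_\tau(h)=0$ unless $h$ skips $\tau$. The children of a Chance node inherit its values of $p$ and $p_\tau$. At a node $h\in I$ of Player $i$,
$$\begin{aligned}
&\textstyle\sum_b p(hb)=p(h), &&\textstyle\sum_b p_\tau(hb)=p_\tau(h)\quad(\tau\notin\Sigma_i),\\
&p_{(I,a)}(hb)=p(ha)\quad(b\ne a), \qquad &&p_\tau(hb)=p_\tau(h)\quad(\tau\in\Sigma_i\text{ skipped by }h).
\end{aligned}\tag{1}$$

*Obedience.* A *deviation* of Player $i$ consists of a set $T\subseteq\Sigma_i$, no member of which precedes another, and a pure continuation plan $y_\tau$ for each $\tau=(I,a)\in T$. The plan $y_\tau$ starts at $I$ with an action other than $a$. Let $y_\tau(z)\in\{0,1\}$ indicate whether $z$ is consistent with it. For every deviation we require
$$\sum_{\tau\in T}\sum_{z\in Z}\pi_0(z)u_i(z)\big[p_\tau(z)y_\tau(z)-p(z)\mathbf 1\{z\text{ follows }\tau\}\big]\le\epsilon.\tag{2}$$

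*Secrecy.* Each Player $i$ has a realization plan $x_i$ such that
$$p(h)+\sum_{\tau\notin\Sigma_i}p_\tau(h)\le x_i(h)\qquad\text{for all }h\in H.\tag{3}$$

**Definition 2.** *$\mathrm{Hid}_\epsilon(\Gamma)$ is the set of outcomes $\mu(z)=\pi_0(z)p(z)$ arising from solutions of the flow, obedience and secrecy constraints. $\mathrm{BCE}_\epsilon(\Gamma)$ is defined in the same way without secrecy. We omit the subscript when $\epsilon=0$.*

Flow and obedience are not new: they describe the Bayes correlated equilibria of [13] in the single-deviator form of [17]. The new constraint is (3). It says that the advice to Player $i$, which may depend on things she cannot see, fits underneath a strategy that uses only what she can see.

**Lemma 2.** *$\mathrm{Hid}_\epsilon(\Gamma)$ is a linear image of the feasible set of a linear program of size polynomial in $|H|$ and $n$.*

## 5 An exact characterization of hidden equilibria

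Our main theorem shows that the program captures the hidden equilibria and nothing else.

**Theorem 1.** *For every game $\Gamma$, every $\epsilon\ge0$ and every outcome $\mu$, the following are equivalent.*

*(a) $\mu$ is the outcome of an $\epsilon$-Nash equilibrium of some game of which $\Gamma$ is an exact abstraction.*

*(b) $\mu\in\mathrm{Hid}_\epsilon(\Gamma)$.*

*The game in (a) can be taken to have $O(|H|^3)$ nodes. If $\Gamma$, $\epsilon$ and $\mu$ are rational, then both are equivalent to:*

*(c) $\mu$ is the outcome of an $\epsilon$-Nash equilibrium of some symmetric cover of $\Gamma$.*

The main step is to use the slack in (3) to define advice after several players have disobeyed, in such a way that each player's advice becomes uninformative on its own. Ito [6] uses a static completion of this kind for two non-signaling provers. For (c), we run the mediator once per suit, in exact proportions, and shuffle the suits. The equilibrium is then a convention to follow the advice for spades.

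By Lemma 2, the best and worst expected values of any function on $Z$, over all equilibria of all exact originals, can be computed in polynomial time. So can games that attain them. In contrast, optimizing over the extensive-form correlated equilibria (EFCEs) of a single game is NP-hard [15].

Example 1 shows that exact abstraction preserves neither the set of Nash outcomes nor the set of EFCE outcomes. It does preserve the set of hidden equilibria.

**Corollary 1.** *If $\Gamma$ is an exact abstraction of $\tilde\Gamma$, then $\phi$ maps $\mathrm{Hid}(\tilde\Gamma)$ onto $\mathrm{Hid}(\Gamma)$. Moreover, $\mathrm{Hid}(\Gamma)$ contains the outcome of every EFCE of $\tilde\Gamma$.*

Together with Theorem 1, this makes $\mathrm{Hid}$ the smallest solution concept that contains the Nash outcomes and is invariant under exact abstraction.

Secrecy also limits how much a player can learn beyond the abstraction. For an outcome $\mu$, let $\mu(h)$ and $\mu(I)$ be reach probabilities. Let $E_j$ be the sum, over nodes $h$ of Player $j$, of $\mu(h)$ times the entropy of the action at $h$. Let $L_i$ be the sum, over information sets $I$ of Player $i$, of $\mu(I)$ times the mutual information between the node and the action at $I$. Every behavioral profile of $\Gamma$ has $L_i=0$.

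**Corollary 2.** *Every $\mu\in\mathrm{Hid}_\epsilon(\Gamma)$ satisfies $L_i\le\sum_{j\ne i}E_j$ for all $i$.*

Thus each bit that a player acts on, and that the abstraction denies her, costs a bit of randomness in the other players' moves. This resembles the information constraint of Gossner et al. [5] for repeated games.

## 6 Lossy abstraction and action abstraction

The outer bound is stable under abstraction error, with no dependence on the number of players or of information sets.

**Theorem 2.** *Let $\Gamma$ be an abstraction of $\tilde\Gamma$ with finite errors $\epsilon_R,\gamma,\beta$. Suppose that no player moves more than $d$ times on any path, and put $\eta=\gamma+2d(\beta+\gamma)$. Then the outcome of every $\epsilon$-Nash equilibrium of $\tilde\Gamma$ is within total variation distance $\eta$ of $\mathrm{Hid}_{\epsilon+2\epsilon_R+2\eta}(\Gamma)$.*

The framework of [9] also allows actions to be merged. Corollary 2 suggests that this matters, since merged actions carry randomness that the abstraction does not record. We consider a very mild merge. Let $\Gamma^{[m]}$ be $\Gamma$ preceded by a round in which each player picks a number in $\{1,\dots,m\}$. Nobody else observes the number, and it affects no payoff. Merging these choices gives back $\Gamma$. Every equilibrium of $\Gamma$ lifts to $\Gamma^{[m]}$ by choosing the numbers uniformly, and from there to every exact original of $\Gamma^{[m]}$.

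**Theorem 3.** *Let $U$ be the set of outcomes of $\Gamma$ obtained from $\bigcup_m\mathrm{Hid}(\Gamma^{[m]})$ by forgetting the numbers.*

*(a) If $n\ge3$, then $U=\mathrm{BCE}(\Gamma)$.*

*(b) If $n=2$, then $U$ contains every outcome in $\mathrm{BCE}(\Gamma)$ that pays both players strictly more than their minmax values in $\Gamma$. Every outcome in $U$ lies in $\mathrm{BCE}(\Gamma)$ and pays both players at least their minmax values.*

With three players, then, a lossless abstraction that merges actions is consistent with the players behaving as though all cards were face up.

### 6.1 Necessity of relative belief error

Additive errors can be enough for lifting, but they are not enough for the converse. Consider the following abstract game, with $K\ge k\ge2$. Chance draws $\theta$ uniformly from $K$ values, and nobody sees it. Player 1 picks one of $k$ numbers. Player 2 sees nothing and guesses $\theta$. Both receive $1$ if the guess is right and $0$ otherwise. Every profile, correlated or not, pays $1/K$.

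By (3), every element of $\mathrm{Hid}_\epsilon(\Gamma)$, for any $\epsilon$, pays at most
$$\frac1K\sum_\theta\sum_{a=1}^k p(\theta,a,\theta)\le\frac kK\sum_\theta x_2(\theta)=\frac kK.$$
This bound is attained. Give Player 1 a uniformly random password in $\{1,\dots,k\}$. If she picks it, show Player 2 the value $\theta$ with probability $k/K$. In all other cases, show Player 2 a uniformly random wrong value. At every abstract node Player 2's signal is uniform, so the abstraction is exact. Following the signals pays $k/K$. No profile pays more, so this is an equilibrium. Exact abstraction can therefore cost a factor of $k$ in welfare even with common payoffs.

Now change the original game. Player 2 sees $\theta$ if Player 1 picks the password, and sees an independent uniform value otherwise. At each original information set, the Chance distribution over abstract nodes is within total variation distance $1/k$ of the abstract one. Every abstract equilibrium lifts to a $1/k$-Nash equilibrium. Yet the original game has an equilibrium that pays $1$. For $K=k^2$, its outcome is at distance at least $1-1/k$ from $\mathrm{Hid}_\epsilon(\Gamma)$ for every $\epsilon$. Since $d=1$ here, Theorem 2 fails if $\beta$ is replaced by total variation error.

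## A Proof of Lemma 1

We first record two identities that hold whenever $\gamma=0$. If $g$ is an ancestor of $h$ and $v\in F(g)$, then induction along the path gives
$$\sum_{v'\in F(h)\text{ below }v}\tilde\pi_0(v')=\tilde\pi_0(v)\frac{\pi_0(h)}{\pi_0(g)},\qquad\text{and likewise}\qquad\tilde\pi_0(F(h))=\pi_0(h).\tag{4}$$

For $h\in I=f(\tilde I)$, define the *weight*
$$w(\tilde I,h)=\tilde\pi_0(\tilde I\cap F(h))/\pi_0(h).$$
We have $\beta=0$ exactly when every weight is independent of $h\in I$, and we then write $w(\tilde I)$.

Let $g\in J$ be the mover's previous node on the path to $h$. For $\tilde J\in f^{-1}(J)$, let $\mathcal C(\tilde J,I)$ consist of the sets in $f^{-1}(I)$ whose previous information set is $\tilde J$. By perfect recall and (4),
$$\sum_{\tilde I\in\mathcal C(\tilde J,I)}w(\tilde I,h)=w(\tilde J,g).\tag{5}$$
For a first move, (5) holds with $\tilde J=\emptyset$, $\mathcal C(\emptyset,I)=f^{-1}(I)$ and $w(\emptyset,\cdot)=1$.

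*Proof.* (a) Let $\pi_i^\sigma(\tilde I,a)$ be the realization probability of $(\tilde I,a)$ under $\sigma_i$, and put
$$x_i(I,a)=\sum_{\tilde I\in f^{-1}(I)}w(\tilde I)\,\pi_i^\sigma(\tilde I,a).$$
Summing over $a$ and applying (5) shows that $x_i$ is a realization plan. Applying (4) from Player $i$'s last node before $h$ gives the stated identity.

Lifted opponents have constant reach probability on $F(z)$. Against them, $\sigma_i$ therefore induces the same outcome as $x_i$ does in $\Gamma$. A lifted profile has its abstract outcome by (4). The claim about equilibria follows.

(b) Choose a set $\tilde I$ of Player $i$ and nodes $h,h'\in I=f(\tilde I)$ with $w(\tilde I,h)>w(\tilde I,h')$. Fix an action $a$ at $I$. Let everyone play uniformly, and let $R(h)$ be the reach probability due to Chance and the other players. Give those players constant payoffs. Give Player $i$ payoff $1/R(h)$ below $ha$, payoff $-1/R(h')$ below $h'a$, and $0$ elsewhere.

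Every abstract strategy earns her $0$, so the profile is an equilibrium. In $\tilde\Gamma$ she can play toward $I$ and choose $a$ at $\tilde I$ but at no other set in $f^{-1}(I)$. This earns $w(\tilde I,h)-w(\tilde I,h')>0$. An affine rescaling puts the payoffs in $[0,1]$. ∎

## B Proof of Lemma 2

*Proof.* Only (2) has exponentially many constraints, and we replace it by a dynamic program. Fix Player $i$ and $\tau=(I,a)\in\Sigma_i$. Introduce a variable $V_\tau(J)$ for $J=I$ and for each later information set $J$ of hers. For every action $b$ at $J$ with $(J,b)\ne\tau$, require
$$V_\tau(J)\ge\sum_z\pi_0(z)u_i(z)p_\tau(z)+\sum_{J'}V_\tau(J').$$
The sums run over the leaves, and her information sets, at which her last sequence is $(J,b)$. Introduce also a variable $G(\tau)$ with
$$G(\tau)\ge V_\tau(I)-\sum_{z\text{ follows }\tau}\pi_0(z)u_i(z)p(z),\qquad G(\tau)\ge\sum_{\tau'}G(\tau'),$$
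where $\tau'$ ranges over her sequences immediately after $\tau$. Omit the first inequality if $a$ is the only action at $I$.

By backward induction, the least feasible $G(\tau)$ is the largest left side of (2) over deviations that use only $\tau$ and later sequences. So (2) is equivalent to requiring that $G$ sum to at most $\epsilon$ over her first sequences. ∎

## C Proof of Theorem 1

*Proof.* **(a) implies (b).** Let $\sigma$ be the equilibrium, and abbreviate $\pi_j^\sigma$ to $\pi_j$. Suppose that $v\in F(h)$ and that $h$ skips $\tau=(I,a)\in\Sigma_j$. Put $\pi_j(v;\tau)=\pi_j(\tilde I,a)$, where $\tilde I\in f^{-1}(I)$ is the set on the path to $v$. Define
$$p(h)=\sum_{v\in F(h)}\frac{\tilde\pi_0(v)}{\pi_0(h)}\prod_{l=1}^n\pi_l(v),\qquad
p_\tau(h)=\sum_{v\in F(h)}\frac{\tilde\pi_0(v)}{\pi_0(h)}\,\pi_j(v;\tau)\prod_{l\ne j}\pi_l(v).$$
All products run over players. Then $\mu(z)=\pi_0(z)p(z)$.

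For flow, apply (4) from $h$ to a child. A Chance move changes no player's factor. A move $b$ of Player $i$ at $\tilde I$ multiplies $\pi_i$ by $\sigma_i(\tilde I,b)$, and these multipliers sum to one. It leaves her existing factors $\pi_i(\cdot\,;\tau)$ unchanged. Finally, $\pi_i(vb;(I,a))=\pi_i(va)$ for $b\ne a$. These facts give (1).

For obedience, fix a deviation of Player $i$. In $\tilde\Gamma$, let her draw actions from $\sigma_i$ and play them until she draws $a$ at some $\tilde I$ with $\tau=(f(\tilde I),a)\in T$. From that point she plays the lift of $y_\tau$ instead. This is a mixed strategy, so by Kuhn's theorem it is equivalent to a behavioral one. It reaches $F(z)$ with probability
$$\pi_0(z)\Big[p(z)\mathbf 1\{z\text{ follows no }\tau\in T\}+\sum_{\tau\in T}p_\tau(z)y_\tau(z)\Big].\tag{6}$$
Each leaf follows at most one member of $T$, so her gain is the left side of (2). So far we have not used $\beta=0$.

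For secrecy, telescoping along the path to $v\in F(h)$ gives
$$\sum_{\tau\in\Sigma_j\text{ skipped by }h}\pi_j(v;\tau)=1-\pi_j(v).$$
The left side of (3) therefore equals
$$\sum_{v\in F(h)}\frac{\tilde\pi_0(v)}{\pi_0(h)}\,\pi_i(v)\Big[\prod_{j\ne i}\pi_j(v)+\sum_{j\ne i}(1-\pi_j(v))\prod_{l\ne i,j}\pi_l(v)\Big].$$
The bracket is the probability that at most one of $n-1$ independent events fails, so it is at most $1$. Lemma 1(a) now gives (3).

**(b) implies (a).** Fix a solution, and let $\rho_i(h)\ge0$ be the slack in (3). At a node $h$ of Player $i$, the flow constraints and the equations for $x_i$ give
$$\sum_a\rho_i(ha)=\rho_i(h).\tag{7}$$

*The advice.* Advice will be determined by the history and by a uniform *seed* $s\in[0,1)$. For each $i$ and $h$ we construct the set $O_i(h)$ of seeds for which all of Player $i$'s moves on the path to $h$ agree with her advice. At the root, $O_i=[0,1)$. The set changes only at her own nodes $h$, where it is partitioned into the sets $O_i(ha)$.

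Put $S(h)=\bigcap_lO_l(h)$. If $h$ skips $\tau=(I,a)\in\Sigma_j$ at the node $g\in I$, put
$$S_\tau(h)=O_j(ga)\cap\bigcap_{l\ne j}O_l(h).$$
Otherwise put $S_\tau(h)=\emptyset$. For each $j$, the set $O_j(h)$ and the sets $O_j(ga)$ of her skipped sequences partition $[0,1)$. Hence $S(h)$ and the sets $S_\tau(h)$ are pairwise disjoint. Writing $|\cdot|$ for Lebesgue measure, we maintain
$$|O_i(h)|=x_i(h),\qquad|S(h)|=p(h),\qquad|S_\tau(h)|=p_\tau(h).\tag{8}$$

These equations hold at the root and are preserved at Chance nodes. At a node $h\in I$ of Player $i$, the set $O_i(h)$ is the disjoint union of three kinds of set: $S(h)$, the sets $S_\tau(h)$ with $\tau\notin\Sigma_i$, and a remainder of measure $\rho_i(h)$. Cut each of them from left to right into one piece per action $a$, of measure $p(ha)$, $p_\tau(ha)$ and $\rho_i(ha)$ respectively. This is possible by (1) and (7). Let $O_i(ha)$ be the union of the pieces for $a$.

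At each child, this gives (8) for $O_i$, for $S$, and for $S_\tau$ with $\tau\notin\Sigma_i$. The sets $O_l$ with $l\ne i$ are unchanged, as are the sets $S_\tau$ for her previously skipped sequences. For $b\ne a$ we have $S_{(I,a)}(hb)=S(ha)$, which has the measure required by (1). Thus (8) holds at all children.

*The game.* Each edge of the tree accounts for $O(|H|)$ cut points, so the cuts divide $[0,1)$ into $O(|H|^2)$ intervals. Define $\Gamma^*$ as follows. A silent root selects an interval with probability equal to its length, and then $\Gamma$ is played. This game has $O(|H|^3)$ nodes.

At $h\in I$, the mover $i$ observes $I$ and a *label* $\ell_h(s)$. The label is the unique sequence $(J,a)$ of hers, either at $I$ or skipped by $h$, such that $s\in O_i(ga)$, where $g$ is the node of $J$ on the path to $h$, possibly $h$ itself. In words, it is her current advice if she has obeyed so far, and otherwise the first advice that she disobeyed.

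The pair $(I,\ell)$ determines her earlier labels, so $\Gamma^*$ has perfect recall. By (8), the information set $(I,\ell)$ has weight $x_i(\ell)$ at every $h\in I$. Hence $\Gamma$ is an exact abstraction of $\Gamma^*$.

*The equilibrium.* Let everyone obey. By (8), the outcome is $\mu$. A pure strategy of Player $i$ defines a deviation: $T$ consists of the sequences that she disobeys after obeying all preceding ones, and $y_\tau$ is her play under the label $\tau$.

Suppose that the others obey and that Chance moves toward $z$. If $z$ follows no member of $T$, then the seeds in $S(z)$ lead to $z$. The seeds in $S_\tau(z)$ lead to $z$ when $\tau\in T$ and $y_\tau(z)=1$. No other seeds do. The outcome is therefore (6), and by (2) she gains at most $\epsilon$.

**(c) implies (a).** A symmetric cover has $\epsilon_R=\gamma=0$. For $h\in I$, the sets in $f^{-1}(I)$ partition the copies of $h$, and the group permutes the parts transitively. Every weight thus equals $1/|f^{-1}(I)|$, so $\beta=0$.

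**(b) implies (c).** With rational data, the program of Lemma 2 has a rational solution with outcome $\mu$. Let $m$ be a common denominator of its entries. All sets constructed above are unions of cells $[(t-1)/m,t/m)$, so we may take $\Gamma^*$ to have $m$ equally likely seeds $1,\dots,m$.

Define $\Gamma^{**}$ by drawing a uniform permutation $\alpha$ of the seeds and then playing $\Gamma$. At $h\in I$, the mover $i$ observes $I$ and the list
$$\Lambda=\big(\ell_h(\alpha(1)),\dots,\ell_h(\alpha(m))\big).$$
Each entry determines its earlier values, so recall is perfect. At every $h\in I$, the list contains each possible label $\ell$ exactly $m_\ell=m\,x_i(\ell)$ times. The maps $\alpha\mapsto\alpha\circ\alpha'$ permute the positions of the lists. They are therefore transitive on the information sets over $I$, as well as on the copies. So $\Gamma^{**}$ is a symmetric cover.

Map $\Gamma^{**}$ to $\Gamma^*$ by $(\alpha,h)\mapsto(\alpha(1),h)$, now treating the root as non-silent. The payoff and chance errors are zero. The information set $(I,\Lambda)$ maps into $(I,\Lambda_1)$. For every node $(s,h)$ of the latter, the number of permutations with $\alpha(1)=s$ and list $\Lambda$ is $\big(\prod_\ell m_\ell!\big)/m_{\Lambda_1}$. This number does not depend on $(s,h)$, so the abstraction is exact. By Lemma 1(a), obedience lifts to an $\epsilon$-Nash equilibrium of $\Gamma^{**}$ with outcome $\mu$. ∎

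## D Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Exact abstractions compose: declare silent also the nodes that map to silent nodes, and note that the weights multiply. By Theorem 1, $\phi$ therefore maps $\mathrm{Hid}(\tilde\Gamma)$ into $\mathrm{Hid}(\Gamma)$.

Conversely, let $\mu\in\mathrm{Hid}(\Gamma)$, and construct $\Gamma^*$ as in Appendix C. Consider the game that draws a seed $s$ and then plays $\tilde\Gamma$, showing the mover at $v$ the extra label $\ell_{\phi(v)}(s)$. Its information set $(\tilde I,\ell)$ has constant weight $x_i(\ell)$ over $\tilde\Gamma$, and constant weight $w(\tilde I)$ over $\Gamma^*$. So both games are exact abstractions of it. Obedience lifts from $\Gamma^*$ by Lemma 1(a). The resulting outcome lies in $\mathrm{Hid}(\tilde\Gamma)$ by Theorem 1, and maps to $\mu$.

An EFCE of $\tilde\Gamma$ is a Nash equilibrium of the game in which a silent root draws a pure profile and each mover is shown her prescribed action. The probability of a player's list of prescriptions is the same at all nodes of an information set of $\tilde\Gamma$. So $\tilde\Gamma$ is an exact abstraction of this game, and Theorem 1 applies. ∎

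*Proof of Corollary 2.* By the flow constraints, $p(z)$ is the product of the conditional probabilities, under $\mu$, of the players' moves on the path to $z$. Hence $\mathbb E_\mu[-\ln p(z)]=\sum_jE_j$.

Let $\sigma_i$ be a behavioral strategy with plan $x_i$. By Gibbs' inequality,
$$\mathbb E_\mu[-\ln x_i(z)]=-\sum_I\mu(I)\sum_a\mu(a|I)\ln\sigma_i(I,a)\ge-\sum_I\mu(I)\sum_a\mu(a|I)\ln\mu(a|I)=E_i+L_i,$$
where $I$ ranges over Player $i$'s information sets. Since (3) gives $p(z)\le x_i(z)$, we obtain $E_i+L_i\le\sum_jE_j$. ∎

## E Proof of Theorem 2

*Proof.* We turn $\tilde\Gamma$ into a game with the same strategies for which the abstraction is exact. We may assume that $b=2(\beta+\gamma)$ is positive, since otherwise only the payoffs need to change.

First, replace the payoffs by their abstract values. At each non-silent Chance node, rescale the probabilities within each group of children with a common image, so that the group has its abstract probability. This divides $\tilde\pi_0(v)$ by $\kappa(v)$, so the outcome of any profile moves by at most $1-e^{-\gamma}\le\gamma$ in total variation. Call the new game $\tilde\Gamma_1$. Its weights are positive and satisfy (5). They also satisfy $w(\tilde I,h)\le e^b\,w(\tilde I,h')$ for all $h,h'\in f(\tilde I)$.

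Next we choose target weights. For each $I$, fix $h_I\in I$, and let $g_I$ be the mover's previous node. Put $q(\emptyset)=1$ and
$$q(\tilde I)=q(\tilde J)\,\frac{w(\tilde I,h_I)}{w(\tilde J,g_I)}\qquad\text{for }\tilde I\in\mathcal C(\tilde J,I).$$
By (5), $\sum_{\tilde I\in\mathcal C(\tilde J,I)}q(\tilde I)=q(\tilde J)$. If $I$ is the mover's $t$-th move, induction gives
$$q(\tilde I)\ge e^{-(t-1)b}\,w(\tilde I,h_I)\ge e^{-tb}\,w(\tilde I,h)\qquad\text{for all }h\in I.$$
With $\lambda=e^{-db}$, the residuals
$$\rho(\tilde I,h)=\frac{q(\tilde I)-\lambda w(\tilde I,h)}{1-\lambda}$$
are therefore nonnegative. They satisfy (5), with $\rho(\emptyset,\cdot)=1$.

Define $\tilde\Gamma_2$ as follows. With probability $\lambda$, a silent root starts $\tilde\Gamma_1$. Otherwise it starts a copy of $\Gamma$ with a silent node before each player node $h\in I$. This silent node draws $\tilde I\in\mathcal C(\tilde J,I)$ with probability $\rho(\tilde I,h)/\rho(\tilde J,g)$, where $\tilde J$ was drawn at the mover's previous node $g$. Branches of probability zero are omitted. The player node that follows is added to the information set $\tilde I$. This preserves perfect recall and the strategy sets.

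The drawing probabilities telescope, so the weight of $\tilde I$ at $h$ in $\tilde\Gamma_2$ is
$$\lambda w(\tilde I,h)+(1-\lambda)\rho(\tilde I,h)=q(\tilde I).$$
Hence $\Gamma$ is an exact abstraction of $\tilde\Gamma_2$.

For every profile, the outcomes in $\tilde\Gamma$ and $\tilde\Gamma_2$ differ by at most $\gamma+1-\lambda\le\eta$, and the payoffs differ by at most $\epsilon_R+\eta$. An $\epsilon$-Nash equilibrium of $\tilde\Gamma$ is thus an $(\epsilon+2\epsilon_R+2\eta)$-Nash equilibrium of $\tilde\Gamma_2$. Theorem 1 completes the proof. ∎

## F Proof of Theorem 3

*Proof.* **Outer bounds.** By Theorem 1, an outcome in $U$ comes from a Nash equilibrium $\sigma$ of an exact original of some $\Gamma^{[m]}$. Replace the choices of numbers by silent Chance moves that follow $\sigma$, deleting branches of probability zero. The rest of $\sigma$ remains an equilibrium, and $\Gamma$ abstracts the new game with $\epsilon_R=\gamma=0$. The proofs of flow and obedience in Appendix C did not use $\beta=0$, so the outcome lies in $\mathrm{BCE}(\Gamma)$.

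If $n=2$, apply Lemma 1(a) over $\Gamma^{[m]}$ to the opponent's strategy. A player who lifts a best response to the resulting plan earns at least her minmax value, which is the same in $\Gamma^{[m]}$ as in $\Gamma$.

**Construction.** Let $\mu\in\mathrm{BCE}(\Gamma)$ have variables $p$ and $p_\tau$. Define a mediator $M$ for $\Gamma$ that advises $a$ at $h$ with the following probabilities:

- $p(ha)/p(h)$, if nobody has disobeyed;
- $p_\tau(ha)/p_\tau(h)$, if exactly one player has disobeyed, she is not the mover, and she first did so at $\tau$;
- uniformly, in all other cases.

By (1), the states "nobody has disobeyed" and "only the owner of $\tau$ has disobeyed, first at $\tau$" have probabilities $p(h)$ and $p_\tau(h)$. A player who has disobeyed receives only independent noise, so her strategies are mixtures of deviations with outcomes (6). By (2), obedience to $M$ is an equilibrium, and its outcome is $\mu$.

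For a node $h\in I$ of Player $i$, let $w_i(\omega,h)$ be the probability that $M$ sends her the list of advice $\omega$, up to and including $h$, when play is forced to $h$. Fix a fully mixed strategy $\bar\sigma_i$ in $\Gamma$. Let $q_i(\omega,I)>0$ be the probability of $\omega$ when each piece of advice is instead drawn independently from $\bar\sigma_i$.

Choose $m\ge2$ so large that $\lambda=1-(1-1/m)^{n-1}$ is at most every $q_i(\omega,I)$, and put
$$\rho_i(\omega,h)=\frac{q_i(\omega,I)-\lambda w_i(\omega,h)}{1-\lambda}\ge0.$$
If $g$ is her previous node, then $\sum_a\rho_i(\omega a,h)=\rho_i(\omega,g)$, and the empty list has value $1$. So the ratios $\rho_i(\omega a,h)/\rho_i(\omega,g)$ define a process of advice.

In the original game, each player privately receives an independent uniform password in $\{1,\dots,m\}$ before choosing her number. She *passes* if she chooses the password. Then $\Gamma$ is played, and $M$ runs in the background whether or not its advice is delivered. Player $i$ receives:

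- advice drawn from $\bar\sigma_i$, if she did not pass;
- the advice of $M$, if she and at least one other player passed;
- advice drawn from $\rho_i$, if she alone passed.

Fix a node of $\Gamma^{[m]}$ after the first round, and fix Player $i$'s password. Over the other passwords, some other player passes with probability $\lambda$. Whether or not Player $i$ passed, her advice therefore has law $q_i=\lambda w_i+(1-\lambda)\rho_i$. Her information sets have constant weight $q_i(\omega,I)/m$, and those of the first round have weight $1/m$. So $\Gamma^{[m]}$ is an exact abstraction.

**Incentives.** Let everyone pass and obey. The outcome is $\mu$. A player who passes and then deviates faces $M$ and obedient opponents, so she gains nothing.

Suppose that she does not pass. She then receives only independent noise. If $n\ge3$, all other players still receive the advice of $M$. She could obtain the same outcome under $M$ by ignoring its advice, so again she gains nothing. With Theorem 1, this proves (a).

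If $n=2$, her opponent $j$ obeys advice drawn from $\rho_j$, and $|\rho_j-q_j|\le\lambda/(1-\lambda)$. As $m\to\infty$, her best payoff from not passing therefore converges to her best-response payoff against $\bar\sigma_j$. Choose each $\bar\sigma_j$ so close to a minmax strategy that this payoff is strictly below her payoff under $\mu$. For large $m$ no deviation is profitable, which proves (b). ∎
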